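\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{corB}{Corollary B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pre}{\mathrm{P}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}

\title{Completing Error-Detecting Variable-Length Codes\\ over Regular Channels with Boundedly Many Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite alphabet with at least two letters, consider a channel given by a regular relation that alters each word by a bounded number of edit operations. We prove that every regular error-detecting code is included in a regular complete error-detecting code if and only if some dense regular set is error-detecting. Otherwise, even some finite code has no such completion. For the Hamming, Levenshtein and subsequence metrics, the Ehrenfeucht--Rozenberg completion theorem therefore extends to codes detecting $k\ge1$ errors exactly when $k=1$. If the completion is only required to have Kraft sum $1$, then for these metrics it always exists when $k\le 2$, and it can fail to exist for every $k\ge4$.
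\end{abstract}

\section{Introduction}

A variable-length code $X\subseteq A^*$ used over a noisy channel should have two qualities. The first is that it detects errors. Model the channel by a relation $\tau\subseteq A^*\times A^*$, and let $\ut$ be $\tau$ without the pairs $(w,w)$. A set is \emph{error-detecting}, or for short \emph{independent}, if it contains no words $x,y$ with $(x,y)\in\ut$. The basic examples are the relations $\tau_{d,k}=\{(x,y):d(x,y)\le k\}$, where $d$ is a metric on words. The second quality is that the code is \emph{complete}: every word is a factor of some message in $X^*$. For a regular code this means that the Kraft sum is $1$, and also that no word can be added to the code.

Can the second quality be obtained without losing the first? In the absence of noise the answer is classical. Restivo \cite{R77} found finite codes with no finite completion, and Ehrenfeucht and Rozenberg \cite{ER86} proved that every regular code is included in a regular complete one. Similar theorems hold for codes with finite deciphering delay \cite{BWZ90} and for bifix codes \cite{ZS95}.

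N\'eraud raised the embedding question for codes that are independent with respect to a regular relation \cite[Sect.~1]{N20}. In \cite{N23} he constructed regular completions for the prefix and factor metrics. For the Hamming, Levenshtein and subsequence metrics, he proved that a regular independent code is maximal among independent codes exactly when it is complete \cite{N21}. He also observed that the formula of \cite{ER86} does not preserve independence, and left open the problem of finding an embedding method for the Levenshtein metric \cite[Sect.~3]{N20}. Zorn's lemma gives a maximal independent code, but neither regularity nor Kraft sum $1$. The method of Konstantinidis and Mastnak \cite{KM16} produces maximal independent languages for many channels. It is known to preserve regularity when it stops after finitely many steps, which it need not do.

We answer the question, for regular completions, for every regular channel that makes boundedly many errors. Call $\tau$ \emph{bounded} if there is an integer $k$ such that the Levenshtein distance between $x$ and $y$ is at most $k$ for all $(x,y)\in\tau$. For each metric named above, $\tau_{d,k}$ is regular and bounded. So are the channels that make a bounded number of adjacent transpositions or short bursts, even if a finite automaton controls where the errors may occur. Consider three conditions:
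\begin{itemize}
\item[\bf(e1)] Every regular independent code is included in a regular complete independent code.
\item[\bf(e2)] Every finite independent code is included in a regular complete independent code.
\item[\bf(e3)] Some regular independent set is \emph{dense}, that is, it has every word as a factor.
\end{itemize}
Condition (e3) does not mention unique decipherability. It says that the errors of the channel can be detected by a finite-state check, such as a parity check, that forbids no factor.

\begin{thmA}
Let $A$ be a finite alphabet with $|A|\ge2$, and let $\tau$ be regular and bounded. Then {\rm(e1)}, {\rm(e2)} and {\rm(e3)} are equivalent. If they fail, then for every $K$ there is a finite code, whose word lengths pairwise differ by more than $K$, that is included in no regular complete independent code.
\end{thmA}

\begin{corB}
Let $|A|\ge2$ and $k\ge1$, and let $d$ be the Hamming, Levenshtein or subsequence metric. Then $\tau_{d,k}$ satisfies {\rm(e1)--(e3)} if and only if $k=1$.
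\end{corB}

For these metrics, correcting one error amounts to detecting two. So there are finite codes with arbitrarily large minimum distance, none of whose regular completions corrects a single error. If regularity of the completion is given up, the threshold moves. Let $\mu$ denote the Kraft sum, and let $A_q(n,4)$ be the largest size of a $q$-ary block code of length $n$ and Hamming distance at least $4$.

\begin{thmC}
Let $q=|A|\ge2$, let $d$ be the Hamming, Levenshtein or subsequence metric, and let $\tau=\tau_{d,k}$.
\begin{itemize}
\item[\rm(i)] If $k\le2$, every regular independent code is included in an independent code $Y$ with $\mu(Y)=1$.
\item[\rm(ii)] If $k\ge4$, then for every $\epsilon>0$ there is a finite independent code $X$ such that every independent code $Y\supseteq X$ has $\mu(Y)<\epsilon$.
\item[\rm(iii)] If $k=3$, the conclusion of {\rm(i)} holds for the subsequence metric. For the Hamming metric it holds if and only if $\sum_n q^{-n}A_q(n,4)=\infty$, which is the case for $q=2$.
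\end{itemize}
\end{thmC}

\noindent We comment on the proof of Theorem A.

\smallskip\noindent
-- To derive (e1) from (e3), we strengthen the theorem of \cite{ER86}: the added words can be taken in any prescribed dense regular set.

\smallskip\noindent
-- The converse is the main part. A regular code is never dense, so a completion could a priori avoid the factors in which errors go undetected. We show that a finite code with widely spaced lengths can force all its regular completions to contain every factor of a prescribed family of low complexity.

\smallskip\noindent
-- We then show that, when (e3) fails, one such family already contains an undetected error for every finite automaton.

\smallskip
Section 2 contains the preliminaries. Sections 3, 4 and 5 carry out these three steps, and Section 5 also gives an explicit criterion for channels defined by lists of edit operations. Theorem C is proved in Section 6. Section 7 lists what remains open.

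\section{Preliminaries}

For the classical facts recalled here, see \cite{BPR10,Lo83,S09}.

\subsection{Words}

We fix a finite alphabet $A$ with $q\ge2$ letters, and two different letters $a,b$. The empty word is $\varepsilon$. The sets of prefixes and of factors of the words of $X$ are $\Pre(X)$ and $\F(X)$. If a finite union of sets is dense, then one of the sets is dense.

The \emph{positions} of a word $w$ are the integers $0,\dots,|w|$, and $w[i,j]$ is the factor of length $j-i$ between the positions $i$ and $j$. We write $G^\omega$ for the set of infinite products of words of $G$. Given a word $V$ and an integer $r$, we put
\[
\Omega_r(V)=\{\text{right-infinite words all of whose factors of length $r$ occur in $V$}\}.
\]

Every word is a factor of an \emph{overlapping-free} word, that is, a word no two occurrences of which can overlap. If $w$ is primitive, two occurrences of $w^2$ start at least $|w|$ positions apart. By the theorem of Fine and Wilf, a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

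\begin{lemma}\label{markers}
Given a word $z$, let $R=|z|+2$, and call \emph{markers} the words $a^Rbz(ab)^nab^R$ with $n\ge1$. In any word, two occurrences of markers are disjoint or identical.
\end{lemma}
\begin{proof}
In a marker, $a^R$ occurs only as a prefix and $b^R$ only as a suffix. Suppose that a marker $e'$ starts inside a marker $e$. Since $e$ ends with $b$, the prefix $a^R$ of $e'$ lies inside $e$, so both start at the same position. The suffix $b^R$ of the shorter one then lies inside the longer one, so both end at the same position.
\end{proof}

\subsection{Regular sets and relations}

Let $h$ be a morphism from $A^*$ onto a finite monoid $M$, and let $I$ be the minimal ideal of $M$. For $m\in I$ and $n\in M$ we have
\begin{equation}\label{ideal}
mnM=mM,\qquad Mnm=Mm,\qquad mMm\text{ is a group containing }m.
\end{equation}
A set recognized by $h$ is dense if and only if its image meets $I$.

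A relation is \emph{regular} if it is realized by a finite transducer. Images and inverse images of regular sets under such a relation are regular.

A \emph{script} of length $j$ is a sequence $(a_1,b_1),\dots,(a_j,b_j)$ of pairs of different elements of $A\cup\{\varepsilon\}$. A pair of words $(x,y)$ \emph{follows} this script if there are words $x_0,\dots,x_j$ with
\begin{equation}\label{script}
x=x_0a_1x_1\cdots a_jx_j,\qquad y=x_0b_1x_1\cdots b_jx_j.
\end{equation}
The Levenshtein distance $d_{\rm L}(x,y)$ is the least length of a script followed by $(x,y)$. It does not change when a common prefix or suffix is removed. Allowing only substitutions gives the Hamming distance, which is infinite for words of different lengths. Allowing only insertions and deletions gives the subsequence distance. Both are at least $d_{\rm L}$.

A relation is \emph{synchronous} if it is accepted by a finite automaton that reads both words at the same speed, the shorter one being padded on the right. Synchronous relations are regular and closed under Boolean operations. A regular relation on which $\bigl||x|-|y|\bigr|$ is bounded is synchronous \cite{FS93}. Hence $\ut$ is synchronous whenever $\tau$ is regular and bounded. In particular $\ut$ is regular in the case of the factor metric, a point left open in \cite[Sect.~7]{N23}.

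\begin{lemma}\label{types}
Let $\tau$ be regular and bounded, and let $k\ge1$. There is a morphism $h$ from $A^*$ onto a finite monoid such that, for $j\le k$, whether the pair \eqref{script} belongs to $\ut$ depends only on the script and on $h(x_0),\dots,h(x_j)$.
\end{lemma}
\begin{proof}
Fix a script and a new letter $\#$. The words $x_0\#x_1\cdots\#x_j$ for which the pair \eqref{script} is in $\ut$ form a regular set, because the synchronous automaton can be simulated with a buffer of at most $k$ letters. Take for $h$ the product of the syntactic morphisms of these finitely many sets, restricted to $A^*$.
\end{proof}

\subsection{Variable-length codes}

A set $X\subseteq A^+$ is a \emph{code} if every word of $X^*$ has only one factorization over $X$. It is \emph{complete} if $X^*$ is dense. Its \emph{measure} is $\mu(X)=\sum_{x\in X}q^{-|x|}$. Every code has measure at most $1$. By Sch\"utzenberger's theorem, a regular code is complete if and only if it has measure $1$ \cite[Theorem 2.5.16]{BPR10}.

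If $Z$ is a code and $u,v\in Z^*$, we call $u$ a \emph{$Z$-prefix} of $uv$. A subset of $Z^+$ in which no word is a $Z$-prefix of another is a code. The next lemma is a standard use of the minimal ideal.

\begin{lemma}\label{g}
For every regular complete code $Y$ there is $g\in Y^*$ with the following properties. If $t$ is a word with $tg\in\Pre(Y^*)$, then for every word $v$:
\begin{itemize}
\item[\rm(i)] $tgv\in\Pre(Y^*)$;
\item[\rm(ii)] if $ytgv\in Y^*$ for some $y\in Y^*$, then $tgv\in Y^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h:A^*\to M$ be the syntactic morphism of $Y^*$, and choose $g\in Y^*$ with $h(g)\in I$. Put $w=tgv$ and $m=h(w)$. By \eqref{ideal} we have $mM=h(tg)M$, which gives (i).

For (ii), choose $v'$ with $wv'\in Y^*$. The set $H=h(Y^*)\cap mMm$ is closed under products and contains $h(wv'yw)$. It is therefore a subgroup of the finite group $mMm$. Let $\iota$ be its identity. Both $\gamma=\iota h(y)\iota$ and $\gamma m=\iota h(yw)$ belong to $H$. Hence $m\in H$, and $w\in Y^*$.
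\end{proof}

\section{Completing a code inside a dense regular set}

We begin with two channels that satisfy (e3).

\begin{example}
Identify $A$ with $\mathbb Z/q\mathbb Z$. The words of even length whose letters add up to $0$ form a dense regular set. It is independent for $\tau_{d_{\rm L},1}$.
\end{example}

\begin{example}\label{factor}
Two words are within distance $k$ in the factor metric if they can be written $ufv$ and $u'fv'$ with $|uvu'v'|\le k$. If both belong to $a^kb^kA^*a^kb^k$, the position of the first $b$ gives $u=u'$, and that of the last $a$ gives $v=v'$. This dense regular set is thus independent for the factor metric, and hence also for the prefix and suffix metrics.
\end{example}

The following lemma is a variant of the construction of \cite{ER86}, in which the new words begin and end with a prescribed word.

\begin{lemma}\label{ER}
Let $X$ be a regular non-complete code and let $u\in A^*$. There are a regular set $T\subseteq uA^*u$, disjoint from $X$, and a word $z\in uA^*u$, such that $Z=X\cup T$ is a code and $zA^*z\subseteq TZ^*$. In particular $Z$ is complete.
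\end{lemma}
\begin{proof}
Let $t_0\notin\F(X^*)$, and let $t$ be an overlapping-free word having $a^{|u|}t_0a^{|u|}$ as a factor. Then $t\notin\F(uX^*u)$. Put
\[
U=A^*\setminus(uX^*u\cup A^*tA^*),\qquad T=ut(Ut)^*u,\qquad z=utu.
\]
Every word can be written in exactly one way as $w_0tw_1\cdots tw_n$, with no $w_i$ containing $t$. For a product of words of $Z$, we have $n=0$ exactly when all the factors are in $X$. Otherwise $w_0\in X^*u$ and $w_n\in uX^*$. Each remaining $w_i$ lies in $U$ if it is inside a factor from $T$, and in $uX^*u$ if it joins two such factors. Since $U$ and $uX^*u$ are disjoint and $X$ is a code, the word determines its factorization. So $Z$ is a code.

Conversely, every word with $n\ge1$ and $w_0=w_n=u$ belongs to $TZ^*$. This applies to the words of $zA^*z$.
\end{proof}

\begin{proposition}\label{relative}
Let $X$ be a regular code and let $L$ be a dense regular set. There is a regular complete code $Y$ with $X\subseteq Y\subseteq X\cup L$.
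\end{proposition}
\begin{proof}
We may assume that $X$ is not complete. Let $h:A^*\to M$ be the syntactic morphism of $L$. Choose $u\in L$ with $h(u)\in I$, and apply Lemma \ref{ER}. Put
\[
Q=TZ^*\cap L,\qquad Y=X\cup(Q\setminus QZ^+).
\]
The set $Y$ is regular. None of its words is a $Z$-prefix of another, so it is a code.

Let $w\in TZ^*$. Since $w$ begins with $u$ and $z$ ends with $u$, \eqref{ideal} gives
\[
h(wzA^*z)=h(u)Mh(u)\ni h(u).
\]
Hence $w$ is a $Z$-prefix of a word of $Q$. The shortest $Z$-prefix of that word lying in $Q$ belongs to $Y$. Therefore every word of $Z^+$ either has a $Z$-prefix in $Y$ or is a $Z$-prefix of a word of $Y$. By induction on the length, $Z^*\subseteq\Pre(Y^*)$. As $Z$ is complete, so is $Y$.
\end{proof}

\begin{proposition}\label{sufficient}
For every bounded relation, {\rm(e3)} implies {\rm(e1)}.
\end{proposition}
\begin{proof}
Let $k$ be a bound for the relation, let $L$ be dense, regular and independent, and let $X$ be a regular independent code that is not complete. Choose $t_0\notin\F(X^*)$. The set $L'=L\cap A^*t_0^{k+1}A^*$ is dense and regular. Any $k$ edit operations on a word of $L'$ leave one copy of $t_0$ intact, so no word of $L'$ is within distance $k$ of $X$. Thus $X\cup L'$ is independent, and we apply Proposition \ref{relative} to $X$ and $L'$.
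\end{proof}

With Example \ref{factor}, this recovers the embedding theorems of \cite{N23} for the prefix and factor metrics.

\section{Factors that no regular completion can avoid}

The following example shows the kind of obstruction that we are looking for.

\begin{example}
Over $\{0,1,2\}$, the code $X=20^*$ has at most one word of each length, so it detects any number of substitutions. Suppose that $Y\supseteq X$ is a regular complete code with Hamming distance at least $3$. Then $Y$ has no word in $0^*\cup0^*10^*$. Choose $n\ge1$ such that $0^n$ and $0^{2n}$ are syntactically equivalent for $Y$. The words $0^n10^{2n}$ and $0^{2n}10^n$ are equivalent and at distance $2$, so neither belongs to $\F(Y)$.

Now consider a factorization over $Y$ that covers a large power of $10^{2n}$. Away from the ends, every factor has the form $0^i10^{2n}10^j$ with $i,j<n$. Two consecutive factors cannot cover the run $0^{2n}$ between them. Hence $Y$ does not exist.
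\end{example}

In general we need a finite code, over any alphabet, that forces prescribed factors into every regular completion. We first cover these factors by words of different lengths.

\subsection{A covering by words of different lengths}

The next proof samples the non-periodic windows of a word and treats the periodic ones separately. This idea is familiar from string algorithms \cite{KK19}.

\begin{lemma}\label{cover}
For every integer $c\ge1$ there is $N_0$ with the following property. Let $B$ be a finite alphabet, let $N\ge N_0$, and let $V\in B^*$ with $|V|\le cN$. There is a finite prefix code $G\subseteq B^+$, whose words have pairwise different lengths, such that $\Omega_{5N}(V)\subseteq B^{\le3N}G^\omega$.
\end{lemma}
\begin{proof}
We may assume $|V|\ge5N$. For $0<\delta\le1/4$, put
\[
\beta=\lceil c/\delta\rceil,\quad \theta=2c(\beta+1),\quad \rho=\beta\theta+2c(2c+1)^2,\quad
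\phi(\delta)=\frac1{4\rho(\beta+1)(2c+1)}.
\]
Note that $\phi(\delta)<\delta$. We shall choose $\delta$ in a finite set that depends only on $c$, so $N$ may be assumed large compared with $\beta$, $\theta$ and $\rho$.

\smallskip\noindent
(a) \emph{Windows.} The \emph{window at} a position $i\ge N$ is the word $V[i-N,i]$. Suppose that two windows have least periods at most $N/4$, and that their positions differ by at most $N/2$. By the theorem of Fine and Wilf, applied to their overlap, these periods are equal, and the union of the two windows has the same period. The positions from $N$ to $|V|$ are covered by $2c$ intervals of length $N/2$. Hence at most $2c$ numbers not exceeding $N/4$ are least periods of windows.

Put $\delta_0=1/4$ and $\delta_{j+1}=\phi(\delta_j)$. For some $\delta\in\{\delta_0,\dots,\delta_{2c}\}$, no window has its least period in $(\phi(\delta)N,\delta N]$. We fix this $\delta$. A window is \emph{periodic} if its least period is at most $\phi(\delta)N$, and \emph{aperiodic} otherwise. The occurrences of an aperiodic window are more than $\delta N$ apart, so it occurs at most $\beta$ times in $V$.

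\smallskip\noindent
(b) \emph{Loops.} By (a), there are primitive words $w_1,\dots,w_s$, with $s\le2c$ and $|w_1|\le\dots\le|w_s|\le\phi(\delta)N$, such that every periodic window is a factor of some $w_j^\omega$. Starting from the empty set, we build a set $\Lambda$ of \emph{loops}. For $j=1,\dots,s$, if $w_j$ has a conjugate $w$ such that $w^\omega$ has no prefix in the current set $\Lambda$, we add $w^{j+1}$ for one such $w$.

The lengths of the successive loops increase strictly, so $\Lambda$ is a prefix code. These lengths are at most $\ell=(2c+1)\phi(\delta)N\le N/4$. Whether or not a loop is added at step $j$, some suffix of $w_j^\omega$ belongs to $\Lambda^\omega$. A given letter of $V$ is covered by at most $j+1$ occurrences of the loop $w^{j+1}$, and hence by at most $(2c+1)^2$ occurrences of loops in all. Let $\MM_0$ be the set of windows that are suffixes of words of $\Lambda^*$.

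\smallskip\noindent
(c) \emph{Cells.} Put $N'=\lfloor N/(\beta+1)\rfloor$, so that $N'\ge N/(2\beta+2)=2\rho\ell$. Divide the positions in $(N,|V|]$ into \emph{cells} of $N'$ consecutive positions, dropping a last incomplete cell. There are at most $\theta$ cells, and any $N$ consecutive positions in $(N,|V|]$ include at least $\beta$ of them.

A cell is \emph{periodic} if at least half of its positions carry periodic windows. Let $i$ and $i'$ be the first and the last of these positions. Then $V[i-N,i']$ is a factor of some $w_j^\omega$, hence of a word of $\Lambda^\omega$. The interval $[i,i']$ has at least $\rho\ell$ positions, so at least $\rho$ of them are ends of loops in that factorization. Thus a periodic cell has at least $\rho$ positions whose windows are in $\MM_0$.

In each non-periodic cell, choose uniformly at random one of the positions carrying an aperiodic window. There are more than $N'/2$ of them. The choices are independent, and $\MM_1$ is the set of the chosen windows. Let $\MM_2$ be an independent copy of $\MM_1$, and put $\MM=\MM_0\cup\MM_1\cup\MM_2$.

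\smallskip\noindent
(d) \emph{Exits.} For $\nu=1,2$, let $E_\nu$ be the set of positions $i\le|V|-3N$ at which no loop begins, and such that $V[0,i]$ has a suffix in $(\MM_0\cup\MM_\nu)\Lambda^*$. We call these positions \emph{exits}, and we claim that $|E_\nu|\le\rho$.

Since $\Lambda$ is a prefix code, reading loops from a given position for as long as possible leads to at most one exit. So the occurrences of words of $\MM_\nu$ account for at most $\beta\theta$ exits. At every other exit $i$, the window belongs to $\MM_0$. Suppose that $i$ lies in one of the $2c$ intervals of (a), and let $j$ be the first position of that interval. In the window at $i$, the letter $V[j-1,j]$ is preceded by at least $N/2-1\ge\ell$ letters. It is therefore covered by a whole loop of the factorization of this window, and that occurrence of a loop determines $i$. By (b), each interval contains at most $(2c+1)^2$ such exits. This proves the claim.

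\smallskip\noindent
(e) \emph{Choice of the lengths.} An integer $n\in(N,2N]$ is \emph{admissible} for $i\in E_1$ if the window at $i+n$ is in $\MM_0\cup\MM_2$. An integer $n\in(2N,3N]$ is admissible for $i\in E_2$ if the window at $i+n$ is in $\MM_0\cup\MM_1$. We show that, with probability greater than $1/2$, the elements of $E_1$ can be given pairwise different admissible integers.

Fix $\MM_1$, and hence $E_1$. Say that two different cells \emph{clash} if the windows $u,u'$ chosen in them for $\MM_2$ occur at positions $i+n$ and $i'+n$, for some $i,i'\in E_1$ and some integer $n$. Given $u$, there are at most $\beta\rho^2$ values of $i'+n$, and so at most $\beta^2\rho^2$ choices in the second cell cause a clash. The probability that some clash occurs is at most $2\theta^2\beta^2\rho^2/N'$, which is less than $1/2$ for large $N$.

Suppose that there is no clash. Join $i\in E_1$ to $n\in(N,2N]$ if the window at $i+n$ is in $\MM_2$. For a given $n$ this window is the same for all the exits joined to $n$, so $n$ has at most $\beta$ neighbours. If $(i+N,i+2N]$ includes no periodic cell, then $i$ has at least $\beta$ neighbours. By Hall's marriage theorem, these exits can be given different admissible integers. Each of the other exits has at least $\rho\ge|E_1|$ admissible integers by (c), so they can then be served one after the other.

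The same argument applies to $E_2$. We fix $\MM_1$ and $\MM_2$ for which both assignments exist. Let $H$ be the set of the words $V[i,i+n]$, where $n$ is assigned to $i$ in one of the two assignments. These words have different lengths, all greater than $N$. They have no prefix in $\Lambda$, and each ends with a word of $\MM$. Let $G$ be the set of words of $\Lambda\cup H$ that have no proper prefix in $\Lambda\cup H$. It is a prefix code containing $\Lambda$, its words have different lengths, and every word of $H$ has a prefix in $G\cap H$.

\smallskip\noindent
(f) \emph{Factorization.} Let $\xi\in\Omega_{5N}(V)$. Call a position $j\ge2N$ of $\xi$ \emph{marked} if $\xi[j-N,j]\in\MM$. The word $\xi[0,5N]$ occurs in $V$, and every cell has a position whose window is in $\MM$. So some position in $(2N,3N]$ is marked.

From a marked position $j$, read loops for as long as possible. If this never stops, we are done. Otherwise it stops at a position $j'$. The word $\xi[j'-2N,j']$ has a suffix in $\MM\Lambda^*$. This is clear if $j'-j\le N$, and otherwise its last $N$ letters form a word of $\MM_0$. Hence, in an occurrence of $\xi[j'-2N,j'+3N]$ in $V$, the position $j'$ corresponds to an exit. It follows that a word of $G\cap H$ begins at $j'$. This word ends at a marked position, from which we start again.
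\end{proof}

\subsection{Construction of the finite code}

We now add finitely many words to such a covering. The use of lengths modulo $5$ comes from Restivo's code $\{a^5,ba^2,ab,b\}$, which has no finite completion \cite{R77}.

\begin{proposition}\label{forcing}
For all integers $c,K\ge1$ there is $r_0$ with the following property. Let $r\ge r_0$ and let $V\in A^*$ with $|V|\le cr$. There is a finite code $X$, whose word lengths pairwise differ by more than $K$, such that every regular complete code $Y\supseteq X$ satisfies
\begin{equation}\label{forced}
W\in\F(Y)\quad\text{for every }W\in A^+\text{ with }W^\omega\in\Omega_r(V).
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $\Omega_r(V)$ is not empty.

\smallskip\noindent
(a) \emph{Five factorizations.} Put $m=5K$, $B=A^m$ and $N=\lfloor r/(5m)\rfloor$. Cut $V$ into blocks of length $m$ at each of the $m$ possible offsets, drop the incomplete blocks, and concatenate the results. This gives a word $V'$ over $B$ of length at most $|V|\le10mcN$. If $\xi\in\Omega_r(V)$, then every suffix of $\xi$, read over $B$, is in $\Omega_{5N}(V')$. For large $r$, Lemma \ref{cover} provides a finite prefix code $G\subseteq A^+$ whose word lengths are different multiples of $m$.

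Apply its conclusion to the suffixes of $\xi$ starting at the positions $0,\dots,4$. We obtain words $s_j$ of bounded length with
\begin{equation}\label{five}
\xi\in s_jG^\omega,\qquad |s_j|\equiv j\pmod5\qquad(j\in\mathbb Z/5\mathbb Z).
\end{equation}
By moving a bounded number of factors from $G$ into the $s_j$, we can make their five lengths pairwise differ by more than $K$. Let $D$ be a bound for these lengths that does not depend on $\xi$, with $D\ge K+\max_{\gamma\in G}|\gamma|$.

\smallskip\noindent
(b) \emph{The set $X$.} We have $\mu(G)\le\sum_{n\ge1}2^{-5n}<1$, so there is a word $z_0\notin\F(G^*)$. Then $z=a^Dz_0a^D$ is not in $\F(A^{\le D}G^*A^{\le D})$. We use the markers of Lemma \ref{markers} for this $z$. Let $X$ consist of $G$ and of the following words, a new marker being used each time:
\begin{itemize}
\item[--] two words $es$ and $es'$, for each pair $s,s'\in A^{\le D}$ with $|s'|-|s|\equiv1\pmod5$ and $\bigl||s|-|s'|\bigr|>K$;
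\item[--] two words $f$ and $pf$, for each $p\in A^{\le D}\setminus G^*$ with $|p|>K$ and $|p|\not\equiv\pm1\pmod5$.
\end{itemize}
We take the markers $e,f$ long enough, and far enough apart in length, for all the lengths in $X$ to differ pairwise by more than $K$.

\smallskip\noindent
(c) \emph{$X$ is a code.} In a product of words of $X$, the gaps before, between and after the displayed markers belong to $A^{\le D}G^*A^{\le D}$, so they contain no marker. By Lemma \ref{markers}, the displayed markers are the only occurrences of markers. The product therefore determines them, and it determines the gaps.

A gap is factorized as $s\gamma p$ with $\gamma\in G^*$. If the marker on its left is of the first kind, $s$ is one of the two words attached to that marker, and otherwise $s=\varepsilon$. If the marker on its right is of the second kind, $p$ is $\varepsilon$ or the word attached to that marker, and otherwise $p=\varepsilon$. Let $s\gamma p=s'\gamma'p'$ be two such factorizations. Then $|s|-|s'|\equiv|p'|-|p|\not\equiv\pm1\pmod5$, so $s=s'$. If $p\ne p'$, one of the two is empty. Since $G$ is a prefix code, the other is then in $G^*$, which is excluded. So $p=p'$ and $\gamma=\gamma'$, and $\gamma$ has only one factorization over $G$.

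\smallskip\noindent
(d) \emph{Proof of \eqref{forced}.} Let $Y\supseteq X$ be a regular complete code, and let $g$ be given by Lemma \ref{g}. Suppose that $\xi=W^\omega\in\Omega_r(V)$ and $W\notin\F(Y)$. Take the words $s_j$ of \eqref{five}, put $w=W^{2D+1}$, and write $w=s_jt_j$. Call $j$ \emph{live} if $t_jg\in\Pre(Y^*)$. We show that, for every $j\in\mathbb Z/5\mathbb Z$, exactly one of $j$ and $j+1$ is live. Since $5$ is odd, this is a contradiction. Let $e$ be the marker of the pair $s_j,s_{j+1}$.

Suppose that both are live, and choose $v$ with $t_jgv\in Y^*$. We have
\[
(es_{j+1})\,t_{j+1}gv=(es_j)(t_jgv)\in Y^*.
\]
By Lemma \ref{g}(ii), $t_{j+1}gv\in Y^*$. So $ewgv$ has two factorizations over $Y$ with different first factors, which is impossible.

It remains to show that one of the two is live. By Lemma \ref{g}(i), $gewg$ is a prefix of a word of $Y^*$. The last copy of $W$ in $w$ does not lie inside a single factor of that word. Hence $w=w'w''$ with
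\[
|w'|\ge2D,\qquad gew'\in Y^*,\qquad w''g\in\Pre(Y^*).
\]
The residues $1$ and $-1$ are not consecutive modulo $5$, so there is $i\in\{j,j+1\}$ with $|w'|-i\not\equiv\pm1$. By \eqref{five}, we can write $w'=s_i\gamma p$ with $\gamma\in G^*$ and $K<|p|\le D$. Then $|p|\not\equiv\pm1$. If $p\notin G^*$, its marker $f$ gives
\[
(gew')(f)=g\,(es_i)\,\gamma\,(pf).
\]
These are two factorizations over $Y$ with different last factors. So $p\in G^*$, and $t_ig=\gamma p\,w''g\in\Pre(Y^*)$. Thus $i$ is live.
\end{proof}

\section{Channels without a dense regular independent set}

\subsection{Localizing the undetected errors}

\begin{proposition}\label{localize}
Let $\tau$ be regular and bounded, and suppose that {\rm(e3)} fails. There is an integer $c$ such that, for every large $r$, some word $V$ with $|V|\le cr$ has the following property: no regular set $Y$ satisfying \eqref{forced} is independent.
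\end{proposition}
\begin{proof}
Let $k$ be a bound for $\tau$, and let $h:A^*\to M$ be given by Lemma \ref{types}. For each $m\in M$ fix a word $[m]$ with image $m$, taking $[1]=\varepsilon$. Let $J$ be the set of these words. Fix $r\ge2$ greater than all their lengths.

\smallskip\noindent
(a) \emph{A sequence of undetected errors.} Let $\iota$ be an idempotent of the minimal ideal of $M$, so that $L_0=h^{-1}(\iota)$ is dense. List the regular subsets of $A^*$ as $R_1,R_2,\dots$, and let $L_n$ be one of the sets $L_{n-1}\cap R_n$ and $L_{n-1}\setminus R_n$ that is dense. Given a finite partition of $A^*$ into regular sets, $L_n$ lies within one class for all large $n$. In particular, for large $n$ the words of $L_n$ have a common prefix of length $r$.

Let $n$ be that large, and let $\alpha=(m,m')\in M^2$. The set $[m]L_n[m']$ is dense and regular, so it is not independent. Choose $x,y\in L_n$ with
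\[
([m]\,x\,[m'],\ [m]\,y\,[m'])\in\ut.
\]
We can write $x,y$ in the form \eqref{script}, with $1\le j\le k$ and $|x_0|\ge r$. Denote this pair, together with its decomposition, by $\pi(\alpha,n)$.

Let $\BB_n$ be the set of words of length $r$ that have, in one of the two words of some $\pi(\alpha,n)$, an occurrence lying inside none of the displayed $x_i$. The words of $\BB_n$ are factors of at most $2k|M|^2$ words of length at most $2r$, one around each error. Since $A^r$ is finite, $\BB_n$ takes the same value $\BB$ for infinitely many $n$. We keep only these $n$.

\smallskip\noindent
(b) \emph{Blocks.} Cut an arbitrary word at every position where a factor from $A^r\setminus\BB$ begins. We call the non-empty pieces its \emph{blocks}.

In the two words of $\pi(\alpha,n)$, every factor from $A^r\setminus\BB$ lies inside some $x_i$. So the cuts fall at the same places of the $x_i$ in both words, and each cut is followed by at least $r$ letters of its own $x_i$. The blocks of $x$ and $y$ therefore correspond to each other. Corresponding blocks are the same piece of some $x_i$, except for at most $k$ pairs of \emph{error blocks}
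\[
x_i''a_{i+1}x_{i+1}\cdots a_lx_l',\qquad x_i''b_{i+1}x_{i+1}\cdots b_lx_l'.
\]
Here $x_i''$ is a suffix of $x_i$ of length at least $r$, and $x_l'$ is a possibly empty prefix of $x_l$. Every error belongs to one of these pairs.

Let $\EE_n$ be the set of prefixes and suffixes of length $r$ of the error blocks of all the $\pi(\alpha,n)$. It has at most $4k|M|^2$ elements. We keep infinitely many $n$ for which $\EE_n$ takes the same value $\EE$. Let $S$ be the set of words that begin and end with a word of $\EE$, and all of whose factors of length $r$ are in $\BB\cup\EE$. The set $S$ is regular, and it contains every error block.

\smallskip\noindent
(c) \emph{Compression.} Given a word $w$, keep its blocks that belong to $S$, and replace each maximal non-empty product $v$ of consecutive other blocks by $[h(v)]$. Call the result $\eta(w)$. Clearly $h(\eta(w))=h(w)$. The map $\eta$ is a regular relation: a transducer finds the cuts by looking $r$ letters ahead, guesses and then checks whether the current block is in $S$, and keeps $h(v)$ in its memory.

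In the two words $x,y$ of $\pi(\alpha,n)$, the error blocks are kept, and the same replacements are made inside each $x_i$. So $(\eta(x),\eta(y))$ follows the same script as $(x,y)$, with each $x_i$ replaced by a word with the same image under $h$. By Lemma \ref{types},
\begin{equation}\label{stay}
(u\,\eta(x)\,v,\ u\,\eta(y)\,v)\in\ut\qquad\text{whenever }(h(u),h(v))=\alpha.
\end{equation}
Moreover $\eta(x)\in J(SJ)^+$, since $x$ has at least one error block.

\smallskip\noindent
(d) \emph{The word $V$.} Let $V$ be the concatenation of all the words of $\EE JJ\EE$ and of at most $2k|M|^2$ words of length at most $2r$ in which all the words of $\BB$ occur. Then $|V|\le cr$, where $c=64k^2|M|^6+4k|M|^2$ does not depend on $r$.

Let $W$ be a non-empty product of words of $J(SJ)^+$. The words of $S$ have length at least $r$, so every factor of length $r$ of $W^\omega$ occurs in a word of $S$ or in a word of $\EE JJ\EE$. Thus $W^\omega\in\Omega_r(V)$.

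\smallskip\noindent
(e) \emph{Conclusion.} Let $Y$ be a regular set satisfying \eqref{forced}. The inverse images under $\eta$ of the syntactic classes of $Y$ form a finite partition of $A^*$ into regular sets. Choose one of the remaining $n$ such that $L_n$ lies within one class, and let $x_\alpha,y_\alpha$ be the words of $\pi(\alpha,n)$. Then $\eta(x_\alpha)$ and $\eta(y_\alpha)$ are syntactically equivalent for $Y$.

Let $w$ be any one of the words $\eta(x_\alpha)$, and put
\[
W=w\,\Bigl(\prod_{\alpha\in M^2}\eta(x_\alpha)\Bigr)\,w,
\]
the product being taken in any order. By (d) and \eqref{forced}, there are $u_0,v_0$ with $u_0Wv_0\in Y$. Take $\alpha=(h(u_0)\iota,\iota h(v_0))$. Every displayed factor of $W$ has image $\iota$, so $u_0Wv_0=u\,\eta(x_\alpha)\,v$ with $(h(u),h(v))=\alpha$. The word $u\,\eta(y_\alpha)\,v$ also belongs to $Y$. By \eqref{stay}, $Y$ is not independent.
\end{proof}

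\begin{proof}[Proof of Theorem A]
By Proposition \ref{sufficient}, (e3) implies (e1), and (e1) clearly implies (e2). Suppose that (e3) fails, and let $K\ge1$. Take $c$ from Proposition \ref{localize}, then $r$ large enough for Propositions \ref{forcing} and \ref{localize}, then the corresponding word $V$ and finite code $X$. Every regular complete code containing $X$ satisfies \eqref{forced}, so it is not independent. If $K$ is a bound for $\tau$, then $X$ itself is independent, because its word lengths differ by more than $K$. Hence (e2) fails.
\end{proof}

Boundedness cannot be dropped from Theorem A. The prefix order is a regular relation, and it satisfies (e1), since every regular prefix code is included in a regular complete prefix code. It does not satisfy (e3), since no regular code is dense \cite{BPR10}.

\subsection{Channels defined by scripts}

Let $\Sigma$ be a finite set of non-empty scripts, and let $\tau_\Sigma$ be the set of pairs that follow a script of $\Sigma$. This relation is regular and bounded. A script is \emph{balanced} if every letter occurs equally often among the $a_i$ and among the $b_i$.

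\begin{proposition}\label{balanced}
The relation $\tau_\Sigma$ satisfies {\rm(e1)--(e3)} if and only if no script of $\Sigma$ is balanced.
\end{proposition}
\begin{proof}
Let $k$ bound the lengths of the scripts. If none is balanced, the words in which every letter occurs a multiple of $k+1$ times form a dense regular independent set.

Conversely, let $(a_1,b_1),\dots,(a_j,b_j)$ be a balanced script of $\Sigma$. Let $L$ be a dense regular set with syntactic morphism $h:A^*\to M$. Choose a word $g$, containing two different letters, such that $\iota=h(g)$ is an idempotent of $I$. In \eqref{script}, take every $x_i$ in $gA^*g$. Then $x\ne y$, because neither of $a_1x_1$ and $b_1x_1$ is a prefix of the other. The images $h(x_i)$ can be chosen freely in the group $\iota M\iota$.

For $s\in A\cup\{\varepsilon\}$ put $\bar s=\iota h(s)\iota$, and let $C_i$ be the conjugacy class of $\bar b_i^{-1}\bar a_i$ in this group. Appending $a_ix_i$ to $x$ and $b_ix_i$ to $y$ replaces $\Delta=h(y)^{-1}h(x)$ by an arbitrary conjugate of $\bar b_i^{-1}\Delta\bar a_i$. By induction, the possible values of $h(y)^{-1}h(x)$ form the set $C_1\cdots C_j$. This set does not depend on the order of its factors.

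Since the script is balanced, the arcs $b_i\to a_i$ on the vertex set $A\cup\{\varepsilon\}$ split into cycles. Along each cycle the product of the $\bar b_i^{-1}\bar a_i$ is $\iota$. So we can arrange that $h(x)=h(y)$. Choose $u,v$ with $uxv\in L$. Then $uyv\in L$, and $L$ is not independent.
\end{proof}

\begin{proof}[Proof of Corollary B]
No script of length $1$ is balanced. The scripts $(a,b),(b,a)$ and $(a,\varepsilon),(\varepsilon,a)$ are balanced, and each of the three metrics allows one of them.
\end{proof}

Proposition \ref{balanced} also settles the other edit relations of \cite{N20,N21}. Conditions (e1)--(e3) hold for any bounded number of deletions alone, or of insertions alone. For the channel making exactly $k$ substitutions, they hold if and only if $k=1$, or $q=2$ and $k$ is odd.

\section{Completions with measure $1$}

In this section $\tau=\tau_{d,k}$, where $d$ is the Hamming, Levenshtein or subsequence metric. For $E\subseteq A^n$, let $\alpha(E)$ be the largest measure of an independent subset of $E$.

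\begin{lemma}\label{diverge}
Suppose that $\sum_{n\in(k+1)\mathbb N}\alpha(E_n)=\infty$ for every sequence of sets $E_n\subseteq A^n$ with $\liminf\mu(E_n)>0$. Then every regular independent code $X$ is included in an independent code of measure $1$.
\end{lemma}
\begin{proof}
We may assume that there is a word $t_0\notin\F(X^*)$. Apply Lemma \ref{ER} with $u=t_0^{k+1}$. Then $\mu(Z)=1$, and $\mu(Z^*\cap A^n)\ge\kappa=q^{-2|z|}$ for $n\ge2|z|$.

We define sets $L_n\subseteq E_n\subseteq A^n$ by induction. Let $E_n$ be the set of words of $TZ^*\cap A^n$ with no $Z$-prefix in $\bigcup_{i<n}L_i$. If $k+1$ divides $n$, let $L_n$ be an independent subset of $E_n$ of measure $\alpha(E_n)$. Otherwise let $L_n$ be empty. The set $Y=X\cup\bigcup_nL_n$ is a code, since none of its words is a $Z$-prefix of another. It is independent: the new words contain $t_0^{k+1}$, and two of them with different lengths are at distance greater than $k$.

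Draw $z_1,z_2,\dots$ independently from $Z$ with the law $\mu$. Let $\sigma_j$ be the probability that none of the products $z_1\cdots z_i$ with $i\le j$ is in $Y$. Then $\sigma_j$ decreases to $\sigma=1-\mu(Y)$. Given $z_1,\dots,z_j$, and for all large $n$, some product has length $n$ with probability at least $\kappa$. If no product at all is in $Y$, a product of length $n$ belongs to $E_n$. Therefore
\[
\liminf_n\mu(E_n)\ge\kappa\sigma_j-(\sigma_j-\sigma)\qquad\text{for every }j,
\]
so that $\liminf\mu(E_n)\ge\kappa\sigma$. If $\sigma>0$, the hypothesis gives $\mu(Y)=\infty$, which is impossible for a code.
\end{proof}

\begin{lemma}\label{converge}
Suppose that $\sum_n\alpha(A^n)<\infty$, and let $\epsilon>0$. There is a finite independent code $X$ such that every independent code containing $X$ has measure less than $\epsilon$.
\end{lemma}
\begin{proof}
Choose $n_0$ with $\sum_{n>n_0}\alpha(A^n)<\epsilon$. Give each non-empty word $w\in A^{\le n_0}$ its own marker $e_w$, of length greater than $(k+1)n_0$, and let $X$ consist of the words $e_w$ and $e_ww^{k+1}$. By Lemma \ref{markers}, $X$ is a code. It is independent if the lengths of the markers are far enough apart. A code containing $X$ cannot contain any of the words $w$, so all its words are longer than $n_0$.
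\end{proof}

To apply Lemma \ref{diverge} we need single-error-correcting block codes that are not too sparse. The next lemma combines known checksums: that of \cite{L66}, letter weights in the spirit of \cite{GGRW23}, and a form of the differential checksum of \cite{NCS24}. We include a proof because the power of the logarithm matters.

\begin{lemma}\label{VT}
There is a constant $C$, depending only on $q$, such that every $E\subseteq A^n$ with $n\ge2$ has a subset with Levenshtein distance at least $3$ and measure at least $(\mu(E)-1/n)/(Cn\log n)$.
\end{lemma}
\begin{proof}
Identify the letters with the integers $0,1,\dots,q-2,q$. Their mean $(q-1)/2+1/q$ is not a letter. By Hoeffding's inequality, there is an integer $\ell=O(\log n)$ such that, outside a set of measure at most $1/n$, no word of $A^n$ has a factor of length at least $\ell$ whose mean is a letter. We remove this exceptional set from $E$.

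Put $Q=q+1$. For a word $x$ with letters $x_1,\dots,x_n$, its \emph{lift} is the least non-decreasing sequence of non-negative integers $\tilde x_i$ with $\tilde x_i\equiv x_i\pmod Q$. Colour $x$ by the four residues
\[
\sum_i x_i\bmod3q,\qquad\sum_i ix_i\bmod qn,\qquad\tilde x_n\bmod2Q,\qquad\sum_i\tilde x_i\bmod(Q\ell+1).
\]
There are $O(n\log n)$ colours. It suffices to show that two different remaining words $x,y$ with $d_{\rm L}(x,y)\le2$ have different colours.

Suppose that their colours agree. By the first residue, their letters have the same sum, which excludes a single substitution. Two substitutions would then be by opposite amounts, and would change $\sum ix_i$ by a non-zero amount smaller than $qn$ in absolute value. So one letter $s$ is deleted and the same letter is inserted. Up to exchanging the words, $x=psup'$ and $y=pusp'$ with $u\ne\varepsilon$. The second sums differ by the sum of the letters of $u$ minus $s|u|$, which is smaller than $qn$ in absolute value. Hence the mean of $u$ is $s$, and $|u|<\ell$.

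Inserting a letter into $pup'$ raises the lifts of all the later letters by the same amount, either $0$ or $Q$. If this amount is $0$ for the insertion that gives $x$, then $0\le\tilde y_i-\tilde x_i\le Q$ for all $i$. If it is $Q$, then $0\le\tilde x_i-\tilde y_i\le Q$ for all $i$. The difference vanishes on $p$. It is constant on $p'$, so it vanishes there too, by the third residue. The sums of the lifts thus differ by at most $Q\ell$, and they are equal by the fourth residue. Hence $\tilde x=\tilde y$ and $x=y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem C]
(i) We have $d\ge d_{\rm L}$, and $\sum1/(n\log n)$ diverges along every arithmetic progression. So Lemmas \ref{diverge} and \ref{VT} apply.

(ii) By Lemma \ref{converge}, it suffices to check that $\alpha(A^n)=O(n^{-2})$. For the Hamming and Levenshtein metrics, the Hamming balls of radius $2$ around the words of an independent set are disjoint. For the subsequence metric, their sets of supersequences of length $n+2$ are disjoint. Each of these sets has at least $\binom{n+2}2$ elements, since any two places can be the ones skipped by the leftmost embedding.

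(iii) The subsequence distance between words of equal length is even. So the sets of Lemma \ref{VT} have subsequence distance at least $4$, and we conclude as in (i).

For the Hamming metric we have $\alpha(A^n)=q^{-n}A_q(n,4)$. If the sum of these numbers converges, Lemma \ref{converge} applies. Suppose that it diverges. Its terms are non-increasing, as is seen by fixing the last letter, so it also diverges along the multiples of $4$. Averaging over the translates of an optimal code in $(\mathbb Z/q\mathbb Z)^n$ gives $\alpha(E)\ge\mu(E)\alpha(A^n)$, and Lemma \ref{diverge} applies. For $q=2$, shortened extended Hamming codes give $\alpha(A^n)\ge1/(4n)$.
\end{proof}

\section{Concluding remarks}

For a regular bounded channel, regular completions that preserve error detection always exist exactly when some finite-state check detects the errors without forbidding any factor. The following questions are not settled here.

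\smallskip\noindent
-- Is (e3) decidable for regular bounded relations? Proposition \ref{balanced} decides it for channels defined by scripts. The general question is close to the regular colourability of automatic graphs \cite{BFM23}.

\smallskip\noindent
-- Theorem A concerns all the independent codes of a channel at once. When (e3) fails, some of them may still have a regular completion: over two letters, $a^*b$ is complete and detects any number of substitutions. We have no description of these codes. We do not know whether, over three or more letters, any regular complete code corrects one substitution.

\smallskip\noindent
-- For $k=3$, Theorem C leaves the Levenshtein metric open. For the Hamming metric with $q\ge3$, it only reduces the question to one about block codes.

\begin{thebibliography}{99}

\bibitem{BFM23}
P.~Barcel\'o, D.~Figueira, and R.~Morvan.
Separating automatic relations.
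In {\em MFCS 2023}. arXiv:2305.08727.

\bibitem{BPR10}
J.~Berstel, D.~Perrin, and C.~Reutenauer.
{\em Codes and Automata}.
Cambridge University Press, 2010.

\bibitem{BWZ90}
V.~Bruy\`ere, L.~Wang, and L.~Zhang.
On completion of codes with finite deciphering delay.
{\em European J. Combin.}, 11:513--521, 1990.

\bibitem{ER86}
A.~Ehrenfeucht and G.~Rozenberg.
Each regular code is included in a maximal regular code.
{\em RAIRO Inform. Th\'eor. Appl.}, 20:89--96, 1986.

\bibitem{FS93}
C.~Frougny and J.~Sakarovitch.
Synchronized rational relations of finite and infinite words.
{\em Theoret. Comput. Sci.}, 108:45--82, 1993.

\bibitem{GGRW23}
R.~Gabrys, V.~Guruswami, J.~Ribeiro, and K.~Wu.
Beyond single-deletion correcting codes: substitutions and transpositions.
{\em IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{KK19}
D.~Kempa and T.~Kociumaka.
String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure.
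In {\em STOC 2019}.

\bibitem{KM16}
S.~Konstantinidis and M.~Mastnak.
Embedding rationally independent languages into maximal ones.
{\em J. Autom. Lang. Comb.}, 21:311--338, 2016.

\bibitem{L66}
V.~I. Levenshtein.
Binary codes capable of correcting deletions, insertions, and reversals.
{\em Soviet Physics Doklady}, 10(8), 1966.

\bibitem{Lo83}
M.~Lothaire.
{\em Combinatorics on Words}.
Addison-Wesley, 1983.

\bibitem{N20}
J.~N\'eraud.
Complete variable-length codes: an excursion into word edit operations.
In {\em LATA 2020}. arXiv:1912.02646.

\bibitem{N21}
J.~N\'eraud.
Variable-length codes independent or closed with respect to edit relations.
{\em Inform. and Comput.}, 288, 2022. arXiv:2104.14185.

\bibitem{N23}
J.~N\'eraud.
Topologies for error-detecting variable-length codes.
arXiv:2309.01997, 2023.

\bibitem{NCS24}
T.~T. Nguyen, K.~Cai, and P.~H. Siegel.
A new version of $q$-ary Varshamov--Tenengolts codes with more efficient encoders: the differential VT codes and the differential shifted VT codes.
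{\em IEEE Trans. Inform. Theory}, 70, 2024.

\bibitem{R77}
A.~Restivo.
On codes having no finite completions.
{\em Discrete Math.}, 17:309--316, 1977.

\bibitem{S09}
J.~Sakarovitch.
{\em Elements of Automata Theory}.
Cambridge University Press, 2009.

\bibitem{ZS95}
L.~Zhang and Z.~Shen.
Completion of recognizable bifix codes.
{\em Theoret. Comput. Sci.}, 145:345--355, 1995.

\end{thebibliography}
\end{document}
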